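# The Optimal Cost Decides When Realizability Suffices in Batch Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax error of batch reinforcement learning (RL) under realizability and concentrability alone, as a function of the optimal cost $v$ and up to absolute constants in all parameters. The error is a $1/n$ term plus an explicit floor $\Psi(v)$ that no amount of data removes. The floor vanishes at $v=0$, where Bellman completeness is therefore unnecessary. It is of constant size already at $v=C^{-H}$, where $C$ is the concentrability coefficient and $H=1/(1-\gamma)$ is the effective horizon. As $v\to0$, it decays as $\exp\big(-(2+o(1))\sqrt{\log(1/\gamma)\log(1/v)}\big)$. Under pushforward concentrability, the same algorithm has no floor and satisfies a small-cost bound with only realizability. This answers a question of Ayoub et al. (2024).

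## 1 Introduction

A batch RL algorithm must choose a policy from previously recorded transitions. In many tasks the cost records failure, and a good policy almost never fails. Ayoub et al. (2024) showed that fitted Q-iteration with log-loss (FQI-log) learns faster on such tasks: its error has a *small-cost* bound, which shrinks with the cost of the optimal policy. Their theorem assumes *completeness*, meaning that the function class is closed under the Bellman operator. We ask what is possible if the class is only *realizable*, meaning that it contains the optimal action-value function.

Foster et al. (2022) proved that realizability and concentrability do not suffice in the worst case. Their result does not track the optimal cost, so it leaves open the tasks for which small-cost bounds are designed. Xie and Jiang (2021) showed that realizability suffices under the stronger condition of pushforward concentrability. Their rate is $n^{-1/4}$ and does not improve with the optimal cost.

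To see why the optimal cost should matter, suppose that no state appears twice in the data. The learner can then check the Bellman equation only on average, and a policy may follow exactly those transitions on which the predicted cost rises. However, costs are nonnegative, so a correct prediction can rise by a factor $r$ on only about a $1/r$ fraction of the data. A climb from $v$ to a constant in $k$ steps needs jumps of size $v^{-1/k}$. Fast climbs are therefore rare, and slow climbs are discounted by $\gamma^k$. We show that this tradeoff determines what can be learned.

Our contributions are as follows. *(i)* We give an algorithm whose error under realizability and concentrability is $O(\Psi(v)+CH\log|\mathcal F|/n)$, where $\mathcal F$ is the function class. *(ii)* We prove a lower bound for all learners that matches this up to an absolute constant. *(iii)* We show that, under pushforward concentrability, the same algorithm satisfies a small-cost bound with only realizability.

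## 2 Preliminaries

We consider a Markov decision process (MDP) $(\mathcal S,\mathcal A,P,c,\gamma)$ with finite state and action spaces, an initial distribution $\eta_1$, and a discount factor $\gamma\in[1/2,1)$. The state space may be arbitrarily large. Put
$$H=\frac1{1-\gamma},\qquad \alpha=\log\frac1\gamma,\qquad\text{so that}\qquad \frac1H\le\alpha\le\min\Big\{1,\frac2H\Big\}.$$
As in Ayoub et al. (2024), costs are nonnegative, and every trajectory from every state satisfies
$$\sum_{h\ge1}\gamma^{h-1}c(S_h,A_h)\le1.\tag{1}$$

A policy $\pi$ may be randomized and history dependent. We write $v^\pi$ for its value function, $\bar v^\pi=\langle\eta_1,v^\pi\rangle$ for its expected cost, and $\eta_h^\pi$ for the law of $S_h$. The optimal quantities are $\pi^\star$, $v^\star$, $q^\star$ and $\bar v^\star$.

For $f:\mathcal S\times\mathcal A\to[0,1]$, let $f^\wedge(s)=\min_af(s,a)$ and $\bar f=\langle\eta_1,f^\wedge\rangle$, and let $\pi_f$ be a deterministic greedy policy. The Bellman operator $\mathcal Tf=c+\gamma Pf^\wedge$ satisfies $\mathcal Tq^\star=q^\star$. For stationary $\pi$, the performance difference lemma (Kakade and Langford, 2002) states that
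$$\bar v^\pi-\bar v^\star=\sum_{h\ge1}\gamma^{h-1}\langle\eta_h^\pi,\,q^\star(\cdot,\pi)-v^\star\rangle.\tag{2}$$

## 3 Problem Definition: Batch RL without Completeness

The learner receives $\gamma$, $\eta_1$, a finite class $\mathcal F\subseteq[0,1]^{\mathcal S\times\mathcal A}$ and a dataset $D_n$. It returns a policy $\hat\pi$, whose error is $\bar v^{\hat\pi}-\bar v^\star$.

**Assumption 3.1 (Data).** $D_n$ consists of $n$ independent copies of $(S,A,c(S,A),S')$, where $(S,A)\sim\mu$ and $S'\sim P(\cdot\mid S,A)$.

**Assumption 3.2 (Concentrability).** For every policy $\pi$, step $h$ and pair $(s,a)$, we have $\mathbb P_\pi(S_h=s,A_h=a)\le C\mu(s,a)$ when $S_1\sim\eta_1$.

**Assumption 3.3 (Realizability).** $q^\star\in\mathcal F$.

These are the assumptions of Ayoub et al. (2024) with completeness, $\mathcal T\mathcal F\subseteq\mathcal F$, removed. Only our last theorem uses the following stronger form of Assumption 3.2.

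**Assumption 3.4 (Pushforward concentrability).** For all $s,a,s',a'$, both $P(s'\mid s,a)$ and $\eta_1(s')$ are at most $\bar C\mu(s',a')$.

Assumption 1 of Xie and Jiang (2021) implies this condition with $\bar C=C_{\mathcal S}C_{\mathcal A}$, in their notation.

**Research question.** With completeness, and up to logarithmic factors, FQI-log has error at most
$$H^2\sqrt{\bar v^\star C\log|\mathcal F|/n}+H^4C\log|\mathcal F|/n.$$
What is the best possible dependence on $\bar v^\star$ without completeness? In particular, Ayoub et al. (2024, Section 8) ask whether realizability and a stronger concentrability assumption allow a small-cost bound.

**Additional notation.** We write $\mathbb P_\mu$ and $\mathbb E_\mu$ for probability and expectation over one data point, and $\hat{\mathbb E}$ for the sample average. Inside these, $f$ stands for $f(S,A)$. The target and the residual of $f$ are
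$$Y_f=c(S,A)+\gamma f^\wedge(S'),\qquad e_f=Y_f-f(S,A).$$
Thus $Y_f\in[0,2]$ and $|e_f|\le2$. The symbol $\asymp$ denotes equality up to absolute constant factors.

## 4 Opt-Ratio: Optimism with the Ratio Loss

The *ratio loss* of $f$ on a transition is
$$\rho_f=Y_f/f(S,A),$$
with $0/0=0$ and $y/0=\infty$ for $y>0$. The Bellman equation gives $\mathbb E_\mu\rho_{q^\star}\le1$. This loss favors large predictions, so the algorithm uses it as a constraint and selects the feasible function that predicts the least cost.

To benefit from pushforward concentrability when it holds, the algorithm also compares pairs of functions through
$$\Phi_\lambda(y,y')=y-y'+\lambda\,(y^2+y'^2-8y').$$
Fix $\delta\in(0,1)$, and let $N=\log(4|\mathcal F|/\delta)$ and $N'=\log(48n^2|\mathcal F|^2/\delta)$. For a set $B$ of state-action pairs and a function $w$ on such pairs, say that $f$ *fails the test* $(B,w,\lambda)$ if
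$$\hat{\mathbb E}\Big[\mathbf 1_B\Big(we_f-\frac\lambda2e_f^2\Big)\Big]>\frac{200N'}{\lambda n}.$$

> **Algorithm 1: Opt-Ratio**
>
> 1. Discard every $f\in\mathcal F$ with $\hat{\mathbb E}\min\{\rho_f,\,n/N\}>3$.
> 2. For all $f,g\in\mathcal F$, $\lambda\in\{1,2^{-1},\dots,2^{-n}\}$ and $j\in\{0,\dots,2n\}$, let $B=\{\Phi_\lambda(f,g)>j/n\}$.
>    - Discard $f$ if it fails $(B,\,-1-2\lambda f,\,\lambda)$.
>    - Discard $g$ if it fails $(B,\,1+8\lambda-2\lambda g,\,\lambda)$.
> 3. Return $\hat\pi=\pi_{\hat f}$, where $\hat f$ minimizes $\bar f$ among the survivors. If there are none, return any policy.

The algorithm does not need $C$, $\bar C$ or $\bar v^\star$. Step 2 is needed only for Theorem 5.4.

FQI-log cannot serve the same purpose, even when $\bar v^\star=0$. Take a start state with two actions, of costs $0$ and $1/2$, that both lead to a cost-free absorbing state. Let $\mathcal F=\{q^\star,f\}$, where $f$ takes values in $(0,1/2]$ and prefers the costly action. All targets built from $f$ are positive, so $q^\star$ has infinite log-loss once the data contain one of its zeros. Started at $f$, FQI-log then stays there.

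## 5 Theoretical Results

For $v\in(0,1]$, define
$$\ell=\log\frac1\gamma\cdot\log\frac1v,\qquad \Psi(v)=\max_{x\ge1}\ e^{-x}\min\Big\{1,\ \frac Cx\,e^{-\ell/x}\Big\},\tag{3}$$
and let $\Psi(0)=0$. This function is nondecreasing. The substitution $x=\alpha k$ turns $e^{-x}$ and $e^{-\ell/x}$ into the factors $\gamma^k$ and $v^{1/k}$ from the introduction. Below, $K$ denotes an absolute constant, which we have not tried to optimize.

**Theorem 5.1 (Upper bound).** *Under Assumptions 3.1–3.3, with probability at least $1-\delta$, Opt-Ratio satisfies*
$$\bar v^{\hat\pi}\le K\,\Psi(\bar v^\star)+\frac{28\,CHN}{n}.$$

**Theorem 5.2 (Lower bound).** *Let $\gamma\in[1/2,1)$, $C\ge12$, $v\in[0,1]$, and let $d,n\ge1$ be integers. For every learner there is a two-action instance satisfying Assumptions 3.1–3.3, with $|\mathcal F|\le2^d$ and $\bar v^\star\le v$, on which*
$$\bar v^{\hat\pi}-\bar v^\star\ge2^{-12}\min\Big\{1,\ \Psi(v)+\frac{CHd}n\Big\}$$
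*with probability at least $1/4$. The learner may be randomized and may know $\mu$.*

Let $\mathcal R$ be the infimum of the errors that some learner guarantees with probability $7/8$ on all instances with these parameters. The two theorems determine it.

**Corollary 5.3 (Minimax error).** *For the parameters of Theorem 5.2,*
$$\mathcal R\asymp\min\Big\{1,\ \Psi(v)+\frac{CHd}n\Big\}.$$

Together with the estimates of $\Psi$ in Lemma A.1, this has four consequences.

- **At zero cost, completeness gives no advantage.** The minimax error is of order $\min\{1,CHd/n\}$ with or without it, since the class in Section C.2 is complete. This also improves the FQI-log bound by a factor $H^3$.
- **An exponentially small cost can still be too large.** If $v\ge C^{-H}$, every learner has constant error on some instance, for every $n$.
- **The floor decays more slowly than any power of $v$.** Once $\ell\ge\log^2C$, we have $\Psi(v)\asymp C\ell^{-1/2}e^{-2\sqrt\ell}$. Hence Assumptions 3.1–3.3 allow neither a small-cost bound nor a finite approximation ratio.
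- **There is a threshold for learnability.** Up to absolute constants, a small error $\varepsilon$ is attainable exactly when $\log(1/v)$ exceeds $H\log(1/\varepsilon)\log(C/\varepsilon)$. In that case order $CHd/\varepsilon$ samples suffice.

Stronger coverage removes the floor.

**Theorem 5.4 (Small-cost bound with only realizability).** *Under Assumptions 3.1, 3.3 and 3.4, with probability at least $1-\delta$, Opt-Ratio satisfies*
$$\bar v^{\hat\pi}-\bar v^\star\le K\left(\sqrt{\frac{\bar v^\star\bar CH^3N'}n}+\frac{\bar CH^3N'}n\right).$$

Thus $\tilde O\big(\bar CH^3(\bar v^\star+\varepsilon)\varepsilon^{-2}\log(|\mathcal F|/\delta)\big)$ samples suffice for error $\varepsilon$. The bound of Xie and Jiang (2021) is $\tilde O\big(\bar C^2H^8\varepsilon^{-4}\log(|\mathcal F|/\delta)\big)$. Theorem 5.4 answers the question of Ayoub et al. (2024), and Theorem 5.2 shows that ordinary concentrability would not be enough.

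### 5.1 Proof Sketch

**Step 1: A moving barrier.** Follow $\log f$ along a trajectory of $\pi_f$. A trajectory that incurs a sizable cost by time $t$ must overtake a barrier that rises linearly over $t$ steps. A given transition can do so only during a short range of times. Counting these times and applying concentrability bounds the cost of $\pi_f$ by $\bar f$ and the ratio loss (Appendix B).

**Step 2: Exchanging two coins.** In the lower bound, two biased coins determine each transition. One is fixed with the state, and the other is tossed afresh. Exchanging their roles leaves the law of a single observation unchanged. Over $k$ layers, it changes the failure probability from $r^{-k}$ to one (Appendix C).

**Step 3: A contracting potential.** The function $\Phi_\lambda$ contracts under every sampled Bellman update, and its curvature pays for the variance of the tests. Pushforward concentrability lets us apply this contraction on the level sets where $\Phi_\lambda$ is largest. As a result, any two survivors agree up to a factor $1+\varepsilon$ and a small additive term (Appendix D).

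## 6 Related Works

**Small-cost bounds.** Foster and Krishnamurthy (2021) used log-loss to obtain small-cost bounds for contextual bandits. In batch RL, such bounds are known under distributional completeness (Wang et al., 2023) and under ordinary completeness (Ayoub et al., 2024; Wang et al., 2024). Bakhtiari et al. (2026) treat online problems. The last step of Appendix D follows the self-bounding argument of Ayoub et al. (2024).

**Lower bounds in batch RL.** Chen and Jiang (2019) conjectured that realizability and concentrability are insufficient, and Foster et al. (2022) proved it. From that proof we take two devices: a hidden random subset of reachable states, and data on unreachable states. The new parts are the layered construction that makes the optimal cost exponentially small, and the matching upper bound. Jia et al. (2024) prove hardness of policy evaluation with trajectory data. Xi and Xie (2026) determine the worst-case horizon dependence under completeness.

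**Learning with only realizability.** Testing pairs of candidates on sets defined by their values is the idea of Xie and Jiang (2021). Van der Laan et al. (2026) study related tournaments for policy evaluation. The quadratic terms of $\Phi_\lambda$ play the role of the total-variance argument of Azar et al. (2013).

**Other sources.** Bounding failure probabilities by nonnegative supermartingales is standard in safety verification (Prajna et al., 2007). Our moving barrier is modeled on cuts for flows over time (Ford and Fulkerson, 1958). The ratio $\rho_f$ is one term of the Itakura–Saito loss, which Udovichenko et al. (2025) use in risk-averse RL.

## 7 Conclusions

Under ordinary concentrability, realizability suffices at zero optimal cost, and $\Psi$ gives the unavoidable error at every positive cost. Under pushforward concentrability, realizability suffices for a full small-cost bound.

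Several questions remain. Opt-Ratio enumerates $\mathcal F$ and, unlike FQI-log, uses the initial distribution; we do not give an efficient implementation. The lower bound places data on unreachable states, so it does not settle the corresponding question for trajectory data. We also prove no lower bound matching Theorem 5.4.

## A Preliminary results

### A.1 Inequalities for $\Psi$

Note that $C\ge1$. For $v>0$ and $y>1$, definition (3) gives
$$\Psi(v)\le e^{-y}\quad\Longleftrightarrow\quad x\big(y-x+\log(C/x)\big)\le\ell\ \ \text{for all }x\in[1,y).\tag{4}$$
Indeed, the terms of (3) with $x\ge y$ are at most $e^{-y}$. A term with $x<y$ is at most $e^{-y}$ exactly when $(C/x)e^{-x-\ell/x}\le e^{-y}$.

**Lemma A.1.** *Let $v\in(0,1]$.*

*(a) If $v\ge C^{-H}$, then $\Psi(v)\ge1/(2e^2)$.*

*(b) If $\sqrt\ell\ge\max\{1,\log C\}$, then $1\le\Psi(v)\big/\big(C\ell^{-1/2}e^{-2\sqrt\ell}\big)\le e$.*

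*(c) Let $y\ge2$. If $\ell\ge y(y+\log C)$, then $\Psi(v)\le e^{-y}$. Conversely, $\Psi(v)\le e^{-y}$ implies $\ell\ge y(y+\log C)/8$.*

*Proof.* (a) Here $\ell\le\alpha H\log C\le2\log C$. Take $x=2$ in (3).

(b) The choice $x=\sqrt\ell$ gives the lower bound. For the upper bound, write $x=\sqrt\ell/t$. Then
$$\frac{e^{-x-\ell/x}}x=\ell^{-1/2}e^{-2\sqrt\ell}\cdot te^{-\sqrt\ell\,(t+1/t-2)},$$
and the last factor is at most $te^{2-t}\le e$.

(c) The first claim is immediate from (4). For the second, take $x=y/2$ in (4) and use $\log x\le x/2$. ∎

The next lemma shows that reducing $\ell$ by $3\log(1/\Psi)$ costs only a constant factor.

**Lemma A.2.** *Suppose that $v>0$ and $\Psi(v)=e^{-y}$ with $y\ge48$, and let $z=y-12$. Then $\ell>3y$, and for all $x\in(0,y)$,*
$$\frac{Ce^{-x}}x\le e^{-z}\,e^{(\ell-3y)/x}.$$

*Proof.* Let $J(x)=x(z-x+\log(C/x))$. The displayed inequality says that $J(x)\le\ell-3y$. For $x\in[y/4,y)$, (4) gives $J(x)\le\ell-12x\le\ell-3y$. For $x\le y/4$, the bound $\log x\le x-1$ gives
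$$J'(x)=z-2x-1+\log(C/x)\ge z-3x\ge y/4-12\ge0,$$
so $J(x)\le J(y/4)\le\ell-3y$. Finally, $\ell-3y\ge J(1)>0$. ∎

### A.2 Concentration for the tests

**Lemma A.3.** *Under Assumptions 3.1 and 3.3, the following hold together with probability at least $1-\delta$.*

*(a) The function $q^\star$ survives.*

*(b) Every survivor $f$ satisfies $\mathbb E_\mu\min\{\rho_f,n/N\}\le7$.*

*(c) If the algorithm applied the test $(B,w,\lambda)$ to a survivor $f$, then*
$$\mathbb E_\mu\big[\mathbf 1_B(we_f-\lambda e_f^2)\big]\le\frac{400N'}{\lambda n}.$$

*Proof.* *Step 1 of the algorithm.* Let $W_f=\min\{\rho_fN/n,1\}$, so that $f$ passes exactly when $n\hat{\mathbb E}W_f\le3N$. On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-0.6t$. By Markov's inequality for the exponential moments, each of
$$n\hat{\mathbb E}W_f\le2n\mathbb E_\mu W_f+N,\qquad 0.6\,n\mathbb E_\mu W_f\le n\hat{\mathbb E}W_f+N$$
fails with probability at most $e^{-N}$. Use the first for $q^\star$ and the second for all $f\in\mathcal F$. The total failure probability is at most $\delta/2$.

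Since $n\mathbb E_\mu W_{q^\star}\le N$, the function $q^\star$ passes. Any $f$ that passes has $n\mathbb E_\mu W_f\le7N$, which is (b).

*Step 2 of the algorithm.* Fix a test applied to $f$, and put
$$U=\mathbf 1_B\big(we_f-\tfrac\lambda2e_f^2\big),\qquad V=\mathbb E_\mu[\mathbf 1_Be_f^2].$$
Every test has $|w|\le9$, so $|U|\le10\cdot\mathbf 1_B|e_f|\le20$. Let $\theta=\lambda/200$. Since $e^t\le1+t+t^2$ for $|t|\le1$,
$$\mathbb E_\mu e^{\pm\theta U}\le\exp(\pm\theta\,\mathbb E_\mu U+100\,\theta^2V).$$
Hence, except with probability $2e^{-N'}$,
$$|\hat{\mathbb E}U-\mathbb E_\mu U|\le\frac\lambda2V+\frac{200N'}{\lambda n}.$$
There are at most $12n^2|\mathcal F|^2$ tests, and they do not depend on the data. So this bound holds for all of them except with probability $\delta/2$.

If $f=q^\star$, then $\mathbb E_\mu U=-\lambda V/2$, and the test is passed. This completes (a). For any passed test, $\mathbb E_\mu U-\lambda V/2\le400N'/(\lambda n)$, which is (c). ∎

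## B Proof of Theorem 5.1

The theorem reduces to a statement that involves no sampling.

**Proposition B.1.** *Let Assumption 3.2 hold, and let $v\in[0,1]$ and $R>0$. If $f:\mathcal S\times\mathcal A\to[0,1]$ satisfies $\bar f\le v$ and $\mathbb E_\mu\min\{\rho_f,R\}\le7$, then*
$$\bar v^{\pi_f}\le e^{48}\,\Psi(v)+28\,CH/R.$$

*Proof of Theorem 5.1.* Work on the event of Lemma A.3. Since $q^\star$ survives, $\langle\eta_1,\hat f^\wedge\rangle\le\bar v^\star$. Apply Proposition B.1 to $\hat f$ with $v=\bar v^\star$ and $R=n/N$. ∎

### B.1 A moving barrier

Fix $f$ and levels $0<\beta_0<\beta_1$. Define the nondecreasing function
$$\phi(y)=\min\Big\{1,\ \frac{\log\max\{1,y/\beta_0\}}{\log(\beta_1/\beta_0)}\Big\}.$$
For a transition $(S,A,S')$, let
$$Z=\max\{c(S,A),f^\wedge(S')\},\qquad \Delta=\phi(Z)-\phi(f(S,A)).$$
Along a trajectory of $\pi=\pi_f$, let $\tau$ be the first $h$ with $c(S_h,A_h)\ge\beta_1$, and let $\tau=\infty$ if there is none.

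**Lemma B.2.** *For every real $t>0$,*
$$\mathbb P_\pi\big(f^\wedge(S_1)\le\beta_0,\ \tau+1\le t\big)\le C\,\mathbb E_\mu(t\Delta-1)_+.$$

*Proof.* For real $r\ge1$, let $E_r$ be the set of transitions with
$$t\phi(f(S,A))+1\le r<t\phi(Z).$$
Fix $\omega\in(0,1)$ and a trajectory in the event of the lemma. Write $Z_h$ for the value of $Z$ on its $h$-th transition. Since $t\phi(Z_\tau)=t>\tau+\omega$, there is a first index $h$ with $t\phi(Z_h)>h+\omega$.

We claim that the $h$-th transition lies in $E_{h+\omega}$. If $h=1$, this holds because $\phi(f(S_1,A_1))=0$. If $h>1$, then $f(S_h,A_h)=f^\wedge(S_h)\le Z_{h-1}$, and the minimality of $h$ gives $t\phi(f(S_h,A_h))\le h-1+\omega$.

By a union bound and Assumption 3.2, the probability in the lemma is at most $C\sum_{h\ge1}\mathbb P_\mu(E_{h+\omega})$. Integrating over $\omega\in(0,1)$ bounds it by
$$C\int_1^\infty\mathbb P_\mu(E_r)\,dr=C\,\mathbb E_\mu(t\Delta-1)_+.\qquad∎$$

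### B.2 From the ratio loss to the cost: Proof of Proposition B.1

By Lemma A.1(b), $\Psi(v)\to0$ as $v\downarrow0$, so it suffices to treat $v>0$. Write $u=\Psi(v)=e^{-y}$. If $y<48$, the claim follows from (1). Assume that $y\ge48$, and set
$$z=y-12,\qquad\beta_0=v/u,\qquad\beta_1=u/H.$$
Since $\alpha\le1$ and $\alpha\log H\le1$, Lemma A.2 gives
$$\alpha\log(\beta_1/\beta_0)=\ell-2\alpha y-\alpha\log H\ge\ell-3y>0.\tag{5}$$
In particular $\beta_0<\beta_1$, so Section B.1 applies.

Every cost before time $\tau$ is below $\beta_1$. By (1), the costs from time $\tau$ on contribute at most $\gamma^{\tau-1}\le4\gamma^{\tau+1}$. Therefore
$$\bar v^\pi\le u+4\,\mathbb E_\pi\gamma^{\tau+1}.$$
Next,
$$\gamma^{\tau+1}=\int_0^\infty\alpha e^{-\alpha t}\mathbf 1\{\tau+1\le t\}\,dt\le e^{-z}+\int_0^{z/\alpha}\alpha e^{-\alpha t}\mathbf 1\{\tau+1\le t\}\,dt.$$
Markov's inequality gives $\mathbb P_\pi(f^\wedge(S_1)>\beta_0)\le u$. Combining these facts with Lemma B.2 yields
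$$\bar v^\pi\le5u+4e^{-z}+4C\,\mathbb E_\mu I,\qquad I=\int_0^{z/\alpha}\alpha e^{-\alpha t}(t\Delta-1)_+\,dt.\tag{6}$$

It remains to compare $I$ with the ratio loss. Consider a transition with $I>0$, and put $x=\alpha/\Delta$. Then $\alpha\le x<z$, and
$$I\le\int_x^\infty e^{-s}\Big(\frac sx-1\Big)\,ds=\frac{e^{-x}}x\le H.$$
Since $\gamma\ge1/2$, we have $Z\le2Y_f$. The definition of $\phi$ and (5) then give
$$2\rho_f\ge\frac Z{f(S,A)}\ge\Big(\frac{\beta_1}{\beta_0}\Big)^{\Delta}\ge e^{(\ell-3y)/x}.$$
By Lemma A.2, $CI\le2e^{-z}\rho_f$. So on every transition,
$$CI\le\min\{2e^{-z}\rho_f,\ CH\}\le\Big(2e^{-z}+\frac{CH}R\Big)\min\{\rho_f,R\}.$$
Substituting into (6) gives $\bar v^\pi\le(5+60e^{12})\,u+28\,CH/R$. ∎

## C Proof of Theorem 5.2

We give two constructions. With probability at least $1/4$, the first forces error $\Psi(v)/2048$ and the second forces error $\min\{1,CHd/n\}/192$. Taking the harder of the two proves the theorem.

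Both use the actions $\{1,2\}$, a start state $s_0$ and an absorbing state $s_{\rm end}$. These two states are cost-free. Under either action, the process leaves $s_0$ with probability $p\le1/H$ per step. The expected discount on arrival at the next state is
$$m=\sum_{h\ge1}\gamma^h(1-p)^{h-1}p=\frac{\gamma p}{1-\gamma+\gamma p}\in\Big[\frac{Hp}4,\,1\Big].\tag{7}$$

### C.1 The floor

We may assume that $v>0$. Let $x\ge1$ attain the maximum in (3), and set
$$k=\lceil x/\alpha\rceil,\qquad r=\max\{2,\lceil v^{-1/k}\rceil\},\qquad p=\min\Big\{\frac1H,\frac C{8kr}\Big\},\qquad M=4n^2.$$
Since $x\le\alpha k\le x+\alpha\le2x$, we have
$$\gamma^k\ge\frac{e^{-x}}2,\qquad \frac Hk\ge\frac1{2x},\qquad \frac1r\ge\frac{v^{1/k}}2\ge\frac{e^{-\ell/x}}2.$$
It follows that
$$Hp\,\gamma^k\ge\Psi(v)/64.\tag{8}$$

**States.** Besides $s_0$ and $s_{\rm end}$, there is a state $s_{\rm fail}$ and two branches $b\in\{1,2\}$. Branch $b$ has layers $L_{b,1},\dots,L_{b,k}$ and *outside states* $o_{b,1},\dots,o_{b,k}$. Each layer consists of $M$ blocks of $r$ states. An instance declares one branch *good* and the other *bad*, and it *marks* one state in every block. To *enter* a layer means to move to the marked state of a uniformly random block of that layer.

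**Transitions.** At $s_0$, action $b$ enters $L_{b,1}$ with probability $p$ and otherwise stays at $s_0$. Actions have no effect elsewhere. At $s\in L_{b,i}$, two bits $(\xi,\zeta)$ determine the move.

| Bits | Move |
|---|---|
| $\xi=1$ | enter $L_{b,i+1}$, or go to $s_{\rm fail}$ if $i=k$ |
| $\xi=0,\ \zeta=1$ | go to $s_{\rm end}$ |
| $\xi=0,\ \zeta=0$ | go to $o_{b,i}$ |

In the bad branch, $\xi$ indicates whether $s$ is marked, and $\zeta$ is a fresh Bernoulli$(1/r)$ variable. In the good branch the roles of $\xi$ and $\zeta$ are exchanged. The state $s_{\rm fail}$ and all outside states lead to $s_{\rm end}$.

**Costs.** The state $s_{\rm fail}$ costs $1/2$. In the bad branch, $o_{b,i}$ costs $\gamma^{k-i}/(2(1-1/r))\le1$. All other costs are zero. A trajectory incurs at most one nonzero cost, so (1) holds.

**Data.** The distribution $\mu$ gives mass $1/12$ to each of the six pairs at $s_0,s_{\rm fail},s_{\rm end}$. It gives mass $1/(8kMr)$ to each pair in a layer, and none to the outside states.

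**Realizability.** In the good branch, every layer state advances with probability $1/r$ and otherwise incurs no cost. Its value in layer $i$ is $\frac12(\gamma/r)^{k-i+1}$.

In the bad branch, a marked state of layer $i$ reaches $s_{\rm fail}$ surely and has value $\frac12\gamma^{k-i+1}$. An unmarked state has value $\gamma(1-1/r)\,c(o_{b,i})$, which is the same.

Thus $q^\star$ depends on which branch is bad, but not on the marks. Let $\mathcal F$ consist of these two functions. Always choosing the good branch shows that $\bar v^\star\le r^{-k}\le v$.

**Concentrability.** At a marked state one of the two bits equals $1$. Hence no policy reaches an unmarked layer state or an outside state from $s_0$.

To be in layer $i$ at step $h$, the process must have left $s_0$ at step $h-i$, which has probability at most $p$. Its block is uniform. So each pair in a layer has probability at most $p/M\le C/(8kMr)$. The six pairs at $s_0,s_{\rm fail},s_{\rm end}$ are covered because $C\ge12$.

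**The error of a policy.** Split (7) as $m=m_1(\pi)+m_2(\pi)$ according to the action taken on leaving $s_0$. These two numbers do not depend on the instance. If branch $b$ is bad, then
$$\bar v^\pi-\bar v^\star=\tfrac12\,m_b(\pi)\,\gamma^k(1-r^{-k})\ge\tfrac14\,m_b(\pi)\,\gamma^k.$$
When $m_b(\pi)\ge m/2$, (7) and (8) show that the error is at least $\Psi(v)/2048$.

**Indistinguishability.** Choose the bad branch and all marks uniformly and independently. For each data point, draw in advance two independent uniform indices from $\{1,\dots,M\}$. They select the block of $S$ and the block of $S'$ whenever these states lie in layers. All $2n$ indices are distinct with probability at least $1-2n^2/M=1/2$.

Condition on any such distinct indices. The mark of each block is then consulted at most once, which has two consequences:

- If $S$ lies in a layer, it is marked with probability $1/r$, independently of its identity and of the other data points. So $\xi$ and $\zeta$ are independent Bernoulli$(1/r)$ variables in either branch.
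- If $S'$ lies in a layer, its position within its block is uniform and independent of everything else observed.

The costs on the support of $\mu$ are the same in all instances. Hence the conditional law of $D_n$ does not depend on which branch is bad.

Every policy has $m_b\ge m/2$ for some $b$. So this inequality holds for $\hat\pi$ and the bad branch with conditional probability at least $1/2$, and with overall probability at least $1/4$. By averaging, the same is true on some fixed instance.

### C.2 The sampling term

Let $p=\min\{1/H,\,Cd/(8n)\}$. On leaving $s_0$, the process moves to a uniformly chosen one of $d$ *context* states. In context $j$, action $b_j$ costs $0$ and the other action costs $1$. Both lead to $s_{\rm end}$.

Here $\bar v^\star=0$ and $q^\star=c$. Let $\mathcal F$ contain the $2^d$ possible functions $q^\star$. Each $f\in\mathcal F$ has $f^\wedge=0$, so $\mathcal Tf=q^\star$ and the class is even complete.

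Let $\mu$ give mass $p/(Cd)$ to each context-action pair, and split the rest evenly over the other four pairs. Each of those four has mass above $1/12$, so Assumption 3.2 holds.

Draw the $b_j$ uniformly and independently. A given context is absent from the data with probability at least $1-2np/(Cd)\ge3/4$, and in that case $b_j$ is uniform given the data. Therefore $\mathbb E\,\bar v^{\hat\pi}\ge3m/8$. Since $\bar v^{\hat\pi}\le m$, it follows that $\bar v^{\hat\pi}\ge m/6$ with probability at least $1/4$. By (7), $m/6\ge\min\{1,CHd/n\}/192$. Averaging again gives a fixed instance. ∎

## D Proof of Theorem 5.4

Work on the event of Lemma A.3. Let $\mathcal N$ be the set of nonnegative measures $\nu\le\bar C\mu$ with total mass at most one. For a state measure $\eta$ and a stationary policy $\pi'$, write $\eta\times\pi'$ for the induced measure on pairs.

By Assumption 3.4, $\mathcal N$ contains every $\eta_h^\pi\times\pi'$. It also contains $(\nu P)\times\pi'$ whenever $\nu\in\mathcal N$. Put $D=801\,\bar CHN'/n$.

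**Proposition D.1.** *For any survivors $f,g$, any $\nu\in\mathcal N$ and any $\varepsilon\in(0,1]$,*
$$\langle\nu,f\rangle\le(1+\varepsilon)\langle\nu,g\rangle+16D/\varepsilon.$$

*Proof of Theorem 5.4.* Write $\pi=\hat\pi$ and $\eta_h=\eta_h^\pi$, and let $\varepsilon_h\in(0,1]$. Apply Proposition D.1 to $(q^\star,\hat f)$, use that $\pi$ is greedy for $\hat f$, and apply the proposition again to $(\hat f,q^\star)$:
$$\begin{aligned}\langle\eta_h,q^\star(\cdot,\pi)\rangle&\le(1+\varepsilon_h)\langle\eta_h,\hat f(\cdot,\pi^\star)\rangle+16D/\varepsilon_h\\&\le(1+3\varepsilon_h)\langle\eta_h,v^\star\rangle+48D/\varepsilon_h.\end{aligned}$$
Costs are nonnegative, so $\gamma^{h-1}\langle\eta_h,v^\star\rangle\le\gamma^{h-1}\langle\eta_h,v^\pi\rangle\le\bar v^\pi$.

For $t\in(0,1]$, choose $\varepsilon_h=t\gamma^{(h-1)/2}/(12H)$. By (2) and $\sum_h\gamma^{(h-1)/2}\le2H$,
$$\bar v^\pi-\bar v^\star\le\frac t2\,\bar v^\pi+\frac{1152H^2D}t.$$
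Rearranging gives $\bar v^\pi-\bar v^\star\le t\bar v^\star+D'/t$, where $D'=2304H^2D$. Take $t=1$ if $\bar v^\star\le D'$, and $t=\sqrt{D'/\bar v^\star}$ otherwise. The error is then at most $2\sqrt{D'\bar v^\star}+2D'$. ∎

### D.1 Comparing two survivors: Proof of Proposition D.1

Fix $\lambda$ in the grid of Algorithm 1, and write $\Phi(s,a)=\Phi_\lambda(f(s,a),g(s,a))$. Note that $\Phi\le2$.

**Contraction on each transition.** On $[0,2]^2$, the derivative of $\Phi_\lambda$ in the direction $(1,1)$ is $\lambda(2y+2y'-8)\le0$. Also, $\Phi_\lambda(\gamma y,\gamma y')\le\gamma\Phi_\lambda(y,y')$, and $\Phi_\lambda$ increases in its first argument. Using these three facts in order,
$$\begin{aligned}\Phi_\lambda(Y_f,Y_g)&\le\Phi_\lambda\big(\gamma f^\wedge(S'),\gamma g^\wedge(S')\big)\\&\le\gamma\,\Phi_\lambda\big(f^\wedge(S'),g^\wedge(S')\big)\le\gamma\,\Phi\big(S',\pi_g(S')\big).\end{aligned}$$

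**Using the tests.** Expanding the squares gives
$$\Phi(S,A)-\Phi_\lambda(Y_f,Y_g)=\big[(-1-2\lambda f)e_f-\lambda e_f^2\big]+\big[(1+8\lambda-2\lambda g)e_g-\lambda e_g^2\big].$$
Let $B_j=\{\Phi>j/n\}$ for $0\le j\le2n$. Lemma A.3(c) controls both brackets on $B_j$. Together with the contraction, this yields
$$\mathbb E_\mu\Big[\mathbf 1_{B_j}\Big(\Phi(S,A)-\gamma\,\Phi\big(S',\pi_g(S')\big)\Big)\Big]\le\frac{800N'}{\lambda n}.\tag{9}$$

**The worst measure.** Let $\tilde\Phi=\lceil n\max\{\Phi,0\}\rceil/n$, so that $B_j=\{\tilde\Phi>j/n\}$. Put $\Gamma=\max_{\nu\in\mathcal N}\langle\nu,\tilde\Phi\rangle$.

A maximizer $\nu^\star$ is found by filling the highest levels of $\tilde\Phi$ first. If $\bar C\mu(B_0)\le1$, it is $\bar C\mu\mathbf 1_{B_0}$. Otherwise, since $B_{2n}$ is empty, it is a convex combination of $\bar C\mu\mathbf 1_{B_j}$ and $\bar C\mu\mathbf 1_{B_{j+1}}$ with total mass one.

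In both cases $\nu^\star$ is supported on $B_0$, where $\tilde\Phi\le\Phi+1/n$. Taking the same combination of the inequalities (9),
$$\Gamma\le\langle\nu^\star,\Phi\rangle+\frac1n\le\gamma\big\langle(\nu^\star P)\times\pi_g,\Phi\big\rangle+\frac{801\,\bar CN'}{\lambda n}\le\gamma\,\Gamma+\frac{801\,\bar CN'}{\lambda n}.$$
Hence $\Gamma\le D/\lambda$. Since $f-g\le\tilde\Phi+8\lambda g$, every $\nu\in\mathcal N$ satisfies
$$\langle\nu,f\rangle\le(1+8\lambda)\langle\nu,g\rangle+D/\lambda.$$

If $\varepsilon/8\ge2^{-n}$, choose a grid point $\lambda\in(\varepsilon/16,\varepsilon/8]$ to obtain the claim. Otherwise $16D/\varepsilon\ge1\ge\langle\nu,f\rangle$, and the claim holds trivially. ∎
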